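# Signed Mixtures of Gaussian Source Domains: A Sharp Consistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

One approach to multi-source domain adaptation writes each target class conditional as a linear mixture of the source conditionals, allows negative weights, and fits the weights by kernel mean matching. We ask whether it approaches the truth as sources accumulate, when the mixture assumption holds only approximately. We study the unregularized method with exactly known distributions. The classes are Gaussian, their means move linearly with a bounded random domain variable that has a bounded density, and the kernel is any scale mixture of Gaussian kernels.

If no shifts can make two classes coincide, the error with $n$ sources is $\exp(-\Theta(n^{1/d_f}\log n))$, where $d_f$ is the dimension of the domain variable. If the classes share a covariance and occupy disjoint ranges along a common scalar shift, whose density is also bounded below on an interval, we find the exact exponent of the error. It can be positive. For a uniform shift of range $w$ and two classes at distance $\Delta>w$, the method is consistent throughout the interior of the range if and only if $\Delta\ge 2w$. On the targets where it diverges, its average misclassification rate tends to $1/2$, however small the Bayes error. For $C$ equally spaced classes, the critical value of $\Delta/w$ is of order $2^C/\sqrt C$.

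---

A classifier is often trained on data from several sites and then used at a new site where no labels are available. This is the problem of multi-source domain adaptation (DA). Think of an instrument that adds an unknown offset to every reading. Each site has its own offset and its own class proportions, and one expects every additional labeled site to make a new site easier to handle.

(Zhang, Gong, and Schölkopf 2015) proposed a method for the case where the label $Y$ causes the features $X$, and both $P_Y$ and $P_{X|Y}$ change. It reproduces the target feature distribution by a signed combination of the source class conditionals. They proved that this recovers the target under two assumptions. Assumption A$_1$ says that each target conditional is a linear mixture of the source conditionals of its class. Assumption A$_2$ says that the spans belonging to different classes are linearly independent. They motivate A$_1$ by linearizing the dependence of $P_{X|Y}$ on a domain variable $V_s$, and note that A$_2$ is generic. Later work also relies on low-dimensional or exact mixture assumptions (Stojanov et al. 2019; Ng et al. 2026).

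Even an offset, however, acts nonlinearly on distributions, so A$_1$ can fail for every finite number of sources. Adding sources then has two effects. It makes A$_1$ more accurate, but it also brings the spans of different classes closer together and weakens A$_2$. *Which effect wins?* We know of no earlier treatment of this question.

We answer it in two situations with Gaussian classes. In the first, the method converges faster than A$_2$ degenerates, even for targets far from all sources. In the second, the two effects have the same leading order, and a logarithmic potential decides between exponential convergence and exponential divergence. The divergence occurs with no sampling noise, with A$_2$ satisfied, and with the target drawn from the same law as the sources.

The mechanism is that of the Runge phenomenon in polynomial interpolation (Runge 1901; Walsh 1935). For kernels, (Platte and Driscoll 2005) analyzed Gaussians on equally spaced nodes, and (Platte 2011) studied a contour formula for the remainder. (Yarotsky 2013) proved convergence of Gaussian interpolation on arbitrary nodes, for functions analytic in a large neighborhood of an interval containing them. Here the interpolated function is a step, to which that theorem does not apply. We prove a remainder bound that matches the polynomial one up to a subexponential factor, for arbitrary nodes and a whole family of kernels, together with a matching lower bound for steps. (Aragam and Tai 2023) showed that signed combinations of Gaussians on a grid approximate other translates superexponentially well, and used this to bound the sample size needed to separate two mixture components. Our question concerns the number of domains, and remains when samples are unlimited.

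## 1 Possible Situations under a Mean Shift

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $C$, $n$ | numbers of classes and source domains |
| $v_1,\dots,v_n$; $v$ | values of $V_s\in\mathbb R^{d_f}$ in the sources; in the target |
| $P_{j,v}$ | distribution of $X\in\mathbb R^d$ given $Y=j$ and $V_s=v$ |
| $\pi_j>0$ | target class proportions |
| $\Vert\cdot\Vert_1$ | total variation norm |
| $\Vert\cdot\Vert_k$ | norm of the kernel mean embedding (MMD) |

Throughout,

$$P_{j,v}=N(a_j+B_jv,\ \Sigma_j),$$

where $\Sigma_j$ is positive definite and $B_j$ has full column rank. The values $v_1,v_2,\dots$ are independent draws from a law $\nu$ with bounded density and bounded support. The kernel is

$$k(x,x')=\int e^{-s|x-x'|^2}\,d\tau(s),$$

where $\tau$ is a probability measure on $(0,\infty)$. This covers the Gaussian, Laplace and Matérn kernels.

The method chooses real weights $\beta_{ij}$ to

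$$\text{minimize}\quad\Big\|\sum_{i,j}\beta_{ij}P_{j,v_i}-\sum_j\pi_jP_{j,v}\Big\|_k\quad\text{subject to}\quad\sum_{i,j}\beta_{ij}=1.\tag{1}$$

This is the population version of the quadratic program of (Zhang, Gong, and Schölkopf 2015). Its errors in $P_{XY}$ and in $P_Y$ are

$$e_n(v)=\sum_j\Big\|\sum_i\beta_{ij}P_{j,v_i}-\pi_jP_{j,v}\Big\|_1,\qquad e_n^Y(v)=\sum_j\Big|\sum_i\beta_{ij}-\pi_j\Big|\le e_n(v).$$

The target classifier assigns $x$ to the class $j$ for which $\sum_i\beta_{ij}P_{j,v_i}$ has the largest density at $x$. This is their rule `combn_classf` with exact ingredients. Its excess risk is at most $e_n(v)$.

Distinct Gaussians are linearly independent (Yakowitz and Spragins 1968). In both situations below, A$_2$ therefore holds almost surely for every $n$, and (1) has a unique solution. For the same reason, A$_1$ fails unless $v$ equals some $v_i$. It fails only by a very small amount. All proofs are given in the Supplementary Material.

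**Proposition 1.** *For every $R$ there is $c>0$ such that, almost surely for all large $n$, each $v$ with $|v|\le R$ admits weights $\alpha_i$ summing to one with*

$$\max_j\Big\|\sum_i\alpha_iP_{j,v_i}-P_{j,v}\Big\|_1\le\exp(-c\,n^{1/d_f}\log n).$$

The minimum in (1) obeys the same bound, so the feature distribution is always reproduced very well. Whether it is divided correctly among the classes depends on their *orbits* $\{P_{j,v}:v\in\mathbb R^{d_f}\}$.

**Situation 1: the orbits are pairwise disjoint.** Any two classes either have different covariances or have means that move in disjoint affine spaces.

**Theorem 1.** *In Situation 1, for every $R$ there is $c>0$ such that, almost surely for all large $n$,*

$$\sup_{|v|\le R}e_n(v)\le\exp(-c\,n^{1/d_f}\log n).$$

*If $v$ is drawn independently of the sources from a bounded density with bounded support, then there is $K$ such that, almost surely for all large $n$, every choice of weights has $e_n(v)\ge\exp(-K\,n^{1/d_f}\log n)$.*

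Thus the method extrapolates to any fixed distance from the sources. Choosing the weights with the help of target labels could improve only the constant in the exponent.

**Situation 2: the classes lie on a common orbit.** The domain variable is a scalar offset, and the classes differ along its direction. An example is a single measurement with class-independent noise. The next section treats this case.

## 2 DA with Classes on a Common Orbit

### 2.1 Model: Class Proportions as Interpolated Steps

**Motivation** Each labeled source conditional now marks a point on a line. The total weight that (1) gives to the first $l$ classes is obtained by interpolating a step, equal to one at the points of those classes and zero at the others. The interpolant is an entire function. Forcing it to descend across the gap between two classes can make it oscillate violently elsewhere.

**Formulation** Let $Q_\theta=N(a+\theta u,\Sigma)$ with $u\ne0$. In Situation 2 we assume that

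$$P_{j,v}=Q_{b_j+v},\qquad b_{j+1}-b_j>w,$$

and that $\nu$ has a density on $[0,w]$ bounded above and away from zero. The ranges $[b_j,b_j+w]$ are then disjoint. Define the continuous function

$$U(\theta)=\sum_{j=1}^C\int\log|\theta-b_j-t|\,d\nu(t).$$

On the gap $(b_l+w,b_{l+1})$, its derivative decreases strictly from $+\infty$ to $-\infty$. Let $x_l$ be its maximizer there. We consider targets in the open interval

$$J=\{v:\ b_l+v<x_l<b_{l+1}+v\ \text{ for all }l<C\}\ \supset\ [0,w],$$

and set

$$\rho(v)=\max_{j\le C}U(b_j+v)-\min_{l<C}U(x_l).\tag{2}$$

**Theorem 2.** *In Situation 2, the following hold almost surely.*

1. *For every $v\in J$, $\ \limsup_n\frac1n\log e_n(v)\le\rho(v)$.*
2. *Both $\frac1n\log e_n$ and $\frac1n\log e_n^Y$ converge to $\rho$ in Lebesgue measure on $J$.*

Where $\rho<0$, the joint distribution is recovered exponentially fast. Where $\rho>0$, even the class proportions diverge exponentially, in measure. Part 2 cannot hold at every point, because the error vanishes when the target equals a source.

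The function $\rho$ does not involve the kernel, the noise covariance or $\pi$. These affect how large $n$ must be for the limit to be visible, but no fixed choice of them moves the threshold.

One may add to (1) the constraints $\sum_i\beta_{ij}\ge0$ on the class proportions. They are eventually inactive where $\rho<0$. Whenever the solution of (1) violates one, strict convexity forces the constrained solution to give some class proportion zero. Hence these constraints do not restore consistency.

### 2.2 Behavior of the Target Classifier

A poor estimate of a distribution can still give a good classifier. That does not happen here. Let $\mathcal R_n(v)$ be the misclassification rate on the target.

**Theorem 3.** *In Situation 2 with $C=2$, let $A\subset\{v\in[0,w]:\rho(v)>0\}$ be a Borel set with $\nu(A)>0$. Then*

$$\frac1{\nu(A)}\int_A\mathcal R_n(v)\,d\nu(v)\longrightarrow\frac12\quad\text{in probability}.$$

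For comparison, take $X=b_Y+V_s+\sigma\varepsilon$ with standard normal $\varepsilon$. A fixed threshold in the middle of the gap has arbitrarily small error on all of $[0,w]$ when $\sigma$ is small. Theorem 3 holds for every $\sigma>0$.

### 2.3 Special Case: Nonnegative Weights

**Proposition 2.** *In Situation 2, add the constraints $\beta_{ij}\ge0$ to (1). Then, almost surely, $e_n(v)\to0$ if and only if $v\in[0,w]$.*

Negative weights are therefore responsible both for extrapolation and for divergence. They gain the targets in $J\setminus[0,w]$ with $\rho<0$, and lose those in $[0,w]$ with $\rho>0$.

## 3 Examples

In both examples we are in Situation 2, $\nu$ is uniform, and $b_j=(j-1)\Delta$. Write $\delta=\Delta/w>1$.

### 3.1 Two classes

**Corollary 1.** *For $C=2$,*

$$\max_{v\in[0,w]}e^{\rho(v)}=\frac{4(\delta-1)^{\delta-1}}{\delta^\delta}.$$

*If $\delta\ge2$, then $\rho<0$ on $(0,w)$. If $\delta<2$, then $\rho>0$ near both ends of $[0,w]$. If $\delta$ is close enough to $1$, then $\rho>0$ on all of $[0,w]$.*

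The ranges are disjoint as soon as $\Delta>w$, but the signed method needs twice that distance. For $\delta$ near $1$, it performs asymptotically at chance level on a target drawn like the sources.

### 3.2 Many classes

**Corollary 2.** *There are absolute constants $0<c_1<c_2$ such that, for all $C\ge2$, we have $\rho>0$ on all of $[0,w]$ if $\delta<c_12^C/\sqrt C$, and $\rho<0$ on all of $[0,w]$ if $\delta>c_22^C/\sqrt C$.*

With many ordered classes, an offset exponentially smaller than the class spacing is enough to cause divergence.

## 4 Conclusion and discussions

An accurate mixture model and linearly independent classes do not together guarantee that the linear mixture method is accurate. For Gaussian classes with disjoint orbits, additional sources help at the best rate available to such mixtures, up to a constant in the exponent. On a common orbit, the sign of (2) decides whether they help or harm.

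Our results concern the unregularized program, with sample sizes sent to infinity before the number of domains. Sampling noise or a sparsity penalty can change its behavior. We have not treated common orbits with $d_f\ge2$, orbits that cross, or problems in which only some classes share an orbit.

## References

Aragam, B., and Tai, W. M. 2023. Tight bounds on the hardness of learning simple nonparametric mixtures. In *COLT*. arXiv:2203.15150.

Brudnyi, Yu., and Ganzburg, M. 1973. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija* 7.

de Branges, L. 1968. *Hilbert Spaces of Entire Functions*. Prentice-Hall.

Ng, I.; Li, Y.; Li, Z.; Zheng, Y.; Chen, G.; and Zhang, K. 2026. A general representation-based approach to multi-source domain adaptation. arXiv:2604.23790.

Platte, R. 2011. How fast do radial basis function interpolants of analytic functions converge? *IMA J. Numer. Anal.* 31.

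Platte, R., and Driscoll, T. 2005. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.* 43:750–766.

Runge, C. 1901. Über empirische Funktionen und die Interpolation zwischen äquidistanten Ordinaten. *Z. Math. Phys.* 46:224–243.

Stojanov, P.; Gong, M.; Carbonell, J.; and Zhang, K. 2019. Data-driven approach to multiple-source domain adaptation. In *AISTATS*.

Teicher, H. 1963. Identifiability of finite mixtures. *Ann. Math. Statist.* 34.

Vapnik, V., and Chervonenkis, A. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.

Walsh, J. L. 1935. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS.

Wendland, H. 2005. *Scattered Data Approximation*. Cambridge University Press.

Yakowitz, S., and Spragins, J. 1968. On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.

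Yarotsky, D. 2013. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *J. Approx. Theory* 166. arXiv:1205.5961.

Zhang, K.; Gong, M.; and Schölkopf, B. 2015. Multi-source domain adaptation: A causal view. In *AAAI*.

## Supplementary Material

The letters $K$ and $c$ denote positive constants, independent of $n$, that may change from line to line. Write $\hat M(\xi)=\int e^{i\xi\cdot x}dM(x)$. We have

$$\|M\|_k^2=\int|\hat M(\xi)|^2\kappa(\xi)\,d\xi\le\|M\|_1^2,$$

where $\kappa$ is a mixture of centered isotropic Gaussian densities. In particular, $\kappa(\xi)\ge e^{-K(1+|\xi|^2)}$.

### S1 Proofs of Proposition 1 and Theorem 1

Let $m=\lceil n^{1/d_f}\rceil$, and let $\Omega$ be a cube containing the sources and targets. We use two facts about a real polynomial $p$ of degree at most $r$, where $r\ge1$, with supremum norm one on a fixed cube. Its coefficients have absolute sum at most $K^r$. Also, by the Remez inequality of (Brudnyi and Ganzburg 1973), within that cube

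$$\operatorname{vol}\{|p|\le t^r\}\le Kt.\tag{3}$$

**Proof of Proposition 1.** We use a norming-set argument (Wendland 2005). Let $r=\lfloor\epsilon m\rfloor$. By (3), there is a constant $t>0$ such that, for every $p$ as above on $\Omega$, one of the sets $\{\pm p>t^r\}$ has $\nu$-measure at least $1/4$. These sets form a class of VC dimension at most $h=(r+1)^{d_f}$. The probability that some set in the class with measure at least $1/4$ contains no source is at most $4(2en/h)^he^{-n/200}$ (Vapnik and Chervonenkis 1971). This is summable if $\epsilon$ is small.

Hence, eventually, $\sup_\Omega|p|\le t^{-r}\max_i|p(v_i)|$ whenever $\deg p\le r$. By the Hahn–Banach theorem, each $v\in\Omega$ has weights with $\sum_i|\alpha_i|\le t^{-r}$ and $\sum_i\alpha_ip(v_i)=p(v)$ for all such $p$. Taking $p=1$ shows that they sum to one.

For $|f|\le1$, the function $H(z)=\int f\,dP_{j,z}$ is entire and satisfies $|H(z)|\le e^{K|z|^2}$. By Cauchy's estimates at radius $\sqrt r$, its Taylor polynomial of degree $r$ approximates it on $\Omega$ within $K^rr^{-r/2}$. Thus $|\sum_i\alpha_iH(v_i)-H(v)|\le m^{-cm}$, uniformly in $f$. ∎

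**Lemma 1.** *Almost surely for all large $n$, every signed measure $\lambda$ on $\{v_1,\dots,v_n\}$ satisfies*

$$\|\lambda\|_1\le m^{Km}\max_{|\alpha|\le d_fm}\Big|\int z^\alpha\,d\lambda\Big|.\tag{4}$$

*This remains true if the random target of Theorem 1 is added to the set.*

*Proof.* The polynomials of degree at most $d_fm$ form a space of dimension greater than $n$. For each $i$, choose such a polynomial $p_i$ that depends only on the other points, vanishes at them, and has $\sup_\Omega|p_i|=1$. By (3), $|p_i(v_i)|\le n^{-3d_fm}$ has probability at most $Kn^{-3}$. By Borel–Cantelli, eventually this happens for no $i$. Now use $\lambda(\{v_i\})p_i(v_i)=\int p_i\,d\lambda$ and the coefficient bound. ∎

**Lemma 2.** *In Situation 1, let $\lambda_1,\dots,\lambda_C$ be signed measures on $\Omega$ satisfying (4). Put $M_j=\int P_{j,z}\,d\lambda_j(z)$ and $M=\sum_jM_j$. For large $m$,*

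$$\|M_j\|_1\le K^m\|M\|_k,\qquad\|\lambda_j\|_1\le m^{Km}\|M\|_k.$$

*Proof.* Let $\eta_j$ be the image of $\lambda_j$ under $z\mapsto a_j+B_jz$. Group the classes by their covariance $\Sigma^{(g)}$, and let $F_g$ be the sum of the $\hat\eta_j$ in group $g$. Then

$$\hat M(\xi)=\sum_ge^{-\xi^\top\Sigma^{(g)}\xi/2}F_g(\xi).$$

Write $|F|_t$ for the supremum of $|F|$ on the complex polydisc of radius $t$, and set $N_g=|F_g|_{\sqrt m}$.

*Step 1: each $F_g$ is nearly a polynomial.* The affine spaces within a group are disjoint. So for each class $j$ in it, a fixed product $\chi_j$ of affine functions equals one on its space and zero on the others. Therefore $\hat\eta_j=\chi_j(-i\partial)F_g$, and $|\hat\eta_j|_t\le K|F_g|_{t+1}$. Since $B_j$ has full column rank, Cauchy's estimates and (4) give a constant $K_0$ with

$$\|\lambda_j\|_1\le m^{K_0m}N_g.\tag{5}$$

Fix an integer $L>2K_0+2$, and let $p_g$ be the Taylor polynomial of $F_g$ of degree $Lm$. From (5) and the inequality $\sum_{l\ge r}x^l/l!\le(ex/r)^re^x$, we get for large $m$ and all $t$

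$$|F_g-p_g|_t\le m^{-m}(t/\sqrt m)^{Lm}e^{Kt}N_g.\tag{6}$$

In particular, $N_g/2\le|p_g|_{\sqrt m}\le2N_g$. For $t\ge\sqrt m$ we have $|p_g|_t\le(t/\sqrt m)^{Lm}|p_g|_{\sqrt m}$. Hence, for all $t$,

$$|F_g|_t\le3e^{Kt\sqrt m}N_g.\tag{7}$$

By Cauchy–Schwarz and Plancherel, $\|M_j\|_1\le K\sum_{|\alpha|\le d}\|\partial^\alpha\hat M_j\|_{L^2}$. By (7), these derivatives are bounded by $Ke^{K\sqrt m(|\xi|+2)-c|\xi|^2}N_g$. Thus $\|M_j\|_1\le K^mN_g$. In view of (5), it remains to prove $\max_gN_g\le K^m\|M\|_k$.

*Step 2: the groups cannot cancel.* We make the tail comparison of (Teicher 1963) quantitative. Choose a small real cube $O$ on which the forms $\xi^\top\Sigma^{(g)}\xi$ have disjoint ranges, and number the groups in increasing order of these ranges.

If the claim fails, there is a sequence with $m\to\infty$, $\max_gN_g=1$ and $\|M\|_k^{1/m}\to0$, along which every $N_g^{1/m}$ converges. Let $g$ be the first group with a positive limit.

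Fix $T\ge1$. Apply the coefficient bound and (3) on $O$ to the real or imaginary part of $p_g(T\sqrt m\,\cdot)$, and use (6). For large $m$, this gives $|F_g|\ge K^{-m}N_g$ on half of the cube $T\sqrt m\,O$, with $K$ independent of $T$.

Now consider $e^{\xi^\top\Sigma^{(g)}\xi/2}\hat M(\xi)$ on that set. By (7), the later groups contribute at most $Ke^{(KT-cT^2)m}$, which is negligible once $T$ is fixed large enough. An earlier group $g'$ contributes at most $e^{KT^2m}N_{g'}$, which is negligible because $N_{g'}^{1/m}\to0$. The lower bound on $\kappa$ then gives $\liminf\|M\|_k^{1/m}>0$, a contradiction. ∎

**Proof of Theorem 1.** The weights $\pi_j\alpha_i$ from Proposition 1 are feasible in (1). Take $\lambda_j=\sum_i(\beta_{ij}-\pi_j\alpha_i)\delta_{v_i}$. Optimality of $\beta$ gives $\|M\|_k\le2m^{-cm}$. By Lemmas 1 and 2, $e_n(v)\le K^mm^{-cm}$, which proves the upper bound.

For arbitrary weights, take $\lambda_j=\sum_i\beta_{ij}\delta_{v_i}-\pi_j\delta_v$. Then $\pi_1\le\|\lambda_1\|_1\le m^{Km}\|M\|_k\le m^{Km}e_n(v)$. ∎

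### S2 A remainder bound for kernel interpolation

We turn to Situation 2. For a finitely supported signed measure $\Lambda$ on $\mathbb R$,

$$\Big\|\int Q_\theta\,d\Lambda(\theta)\Big\|_k^2=\int|\hat\Lambda(t)|^2W(t)\,dt=:\|\Lambda\|_*^2,$$

where $W$ is the density of the image of $e^{-\xi^\top\Sigma\xi}\kappa(\xi)\,d\xi$ under $\xi\mapsto u\cdot\xi$. Up to a constant factor, $W$ is a mixture of centered Gaussian densities with bounded variances. Hence $W(t)\ge e^{-K(1+t^2)}$, and $W(t)e^{2ct^2}$ is nonincreasing in $|t|$ for some $c>0$.

Let $\mathcal F$ consist of the entire functions

$$f(z)=\text{const}+\int\varphi(t)e^{itz}\,dt\qquad\text{with}\qquad\|f\|^2:=\int|\varphi|^2/W<\infty.$$

If $\Lambda$ has total mass zero, then $|\Lambda f|\le\|\Lambda\|_*\|f\|$.

**Lemma 3.** *There is $\eta>0$ such that the following hold for $f\in\mathcal F$ and $N\ge1$.*

*(a) $|f(z)-f(0)|\le Ke^{K|z|^2}\|f\|$.*

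*(b) $\|p(z)e^{-\eta z^2}\|\le K^NN^{N/2}\max_{|z|=1}|p|$ for polynomials $p$ of degree at most $N$.*

*(c) The function $D_\zeta f(z)=\frac{f(z)-f(\zeta)}{z-\zeta}$ satisfies $\|D_\zeta f\|\le K_r\|f\|$ for $|\zeta|\le r$.*

*Proof.* Part (a) follows from Cauchy–Schwarz.

For (b), the spectral density $\varphi$ of $z^le^{-\eta z^2}$ has modulus $K|\partial_t^le^{-t^2/4\eta}|$. For $l\le N$, Cauchy's estimate at radius $\sqrt N$ bounds it by $K^NN^{N/2}e^{-t^2/8\eta}$. Take $\eta$ small and use the lower bound on $W$.

For (c), the spectral density of $D_\zeta f$ at $s>0$ is $i\int_s^\infty\varphi(t)e^{i(t-s)\zeta}dt$. After division by $\sqrt{W(s)}$, its modulus is at most

$$\int_s^\infty\frac{|\varphi(t)|}{\sqrt{W(t)}}\,e^{-c(t-s)^2+r(t-s)}\,dt.$$

Apply Young's inequality. The case $s<0$ is symmetric. ∎

**Lemma 4.** *Given $A,r_0>1$ and $\epsilon>0$, there is $r>r_0$ such that the following holds for large $N$. Suppose $g$ is entire, $|y|\le r_0$, and $0<\max_{|z|\le\sqrt N}|g|\le A^N|g(y)|$. Let $z_1,\dots,z_\mu$ be its zeros in $|z|\le r$, with multiplicity, and write $g=g_1\prod_l(z-z_l)$. Then*

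$$\mu\le\frac{3N\log A}{\log N},\qquad|g_1(z)|\ge e^{-\epsilon N}|g_1(y)|\quad\text{for }|z|\le r_0.$$

*Proof.* By the maximum principle,

$$1\le\max_{|z|\le\sqrt N}\frac{|g_1(z)|}{|g_1(y)|}\le A^N\Big(\frac{2r}{\sqrt N-r}\Big)^\mu.$$

This bounds $\mu$. It also shows that $h=N\log A-\log|g_1/g_1(y)|$ is nonnegative, and $h$ is harmonic on $|z|<r$. Harnack's inequality gives $h\le\big(\frac{r+r_0}{r-r_0}\big)^2N\log A$ on $|z|\le r_0$. Choose $r$ large. ∎

Let $\theta_1,\dots,\theta_N$ be any distinct nodes in $[-r_0,r_0]$, and let $\omega(z)=\prod_a(z-\theta_a)$. For real $\theta$, let

$$\Lambda_\theta=\delta_\theta-\sum_aL_a(\theta)\delta_{\theta_a}$$

minimize $\|\cdot\|_*$ subject to $\sum_aL_a(\theta)=1$, and put $T=\|\Lambda_\theta\|_*$.

We recall the usual duality for kernel interpolation (Wendland 2005). The representer $f_\theta\in\mathcal F$ of $\Lambda_\theta$ has spectral density $\overline{\hat\Lambda_\theta}\,W$. By the optimality condition it is constant on the nodes, and we normalize it to vanish there. Then $\|f_\theta\|=T$ and $f_\theta(\theta)=T^2$.

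The interpolant $s\in\mathcal F$ of least seminorm for real data $y_a$ is orthogonal to every function that vanishes on the nodes, and hence to $f_\theta$. So $\Lambda_\theta s=0$, that is,

$$s(\theta)=\sum_aL_a(\theta)y_a.\tag{8}$$

**Lemma 5.** *Uniformly over the nodes, real $|\theta|\le r_0$, and complex $|\zeta|\le r_0$ different from $\theta$ and the nodes,*

$$\Big|\Lambda_\theta\Big(\frac1{\zeta-\cdot}\Big)\Big|\le e^{o(N)}\,\frac{|\omega(\theta)|}{|\omega(\zeta)|\,|\zeta-\theta|}.$$

For polynomial interpolation, Hermite's formula gives equality without the factor $e^{o(N)}$. The proof below divides out zeros, a device familiar from (de Branges 1968).

*Proof.* We may assume that $\theta$ is not a node. Testing $\Lambda_\theta$ on $\omega(z)e^{-\eta z^2}$ and using Lemma 3(b) gives $T\ge|\omega(\theta)|K^{-N}N^{-N/2}$. With Lemma 3(a), the entire function $g=f_\theta/\omega$ therefore satisfies

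$$|g(\theta)|\ge TK^{-N}N^{-N/2},\qquad\max_{|z|=\sqrt N}|g|\le TK^NN^{-N/2}.$$

Apply Lemma 4 with $y=\theta$, and set $f=\omega g_1=D_{z_1}\cdots D_{z_\mu}f_\theta$. Then $\|f\|\le K_r^\mu T$ and $|f(\theta)|\ge(2r)^{-\mu}T^2$. Since $\mu=o(N)$, it follows that $T\|f\|\le e^{o(N)}|f(\theta)|$.

Apply $\Lambda_\theta$ to the identity

$$\frac{f(\zeta)}{\zeta-z}=D_\zeta f(z)+\frac{f(z)}{\zeta-z}.$$

As $f$ vanishes on the nodes, we obtain

$$|f(\zeta)|\,\Big|\Lambda_\theta\Big(\frac1{\zeta-\cdot}\Big)\Big|\le KT\|f\|+\frac{|f(\theta)|}{|\zeta-\theta|}\le e^{o(N)}\frac{|f(\theta)|}{|\zeta-\theta|}.$$

Finally, Lemma 4 gives $|f(\theta)/f(\zeta)|\le e^{\epsilon N}|\omega(\theta)/\omega(\zeta)|$, and $\epsilon$ is arbitrary. ∎

### S3 Proofs of Theorems 2 and 3

Take as nodes the $N=Cn$ points $b_j+v_i$. Projection onto an affine space is an affine map, so the solution of (1) gives node $a$ the weight $\sum_j\pi_jL_a(b_j+v)$.

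We work on the almost sure event that the $v_i$ are distinct and their empirical law converges weakly to $\nu$. There, the following holds.

**(P)** If $y_n\to y$, then $\limsup\frac1n\log|\omega(y_n)|\le U(y)$, with convergence to $U(y)$ if the zeros stay away from $y$. Moreover, $\frac1n\log|\omega|\to U$ in $L^1$ on bounded intervals.

To see this, replace $\log|x|$ by the continuous function $\log\max(|x|,\epsilon)$, which exceeds it by $2\epsilon$ in $L^1$. The same argument applies to any monic polynomials with bounded real zeros whose counting measures, divided by $n$, have the same limit.

Choose $x_C$ to the right of all nodes and targets, so far that $U(x_C)$ exceeds every $U(x_l)$ with $l<C$ and every $U(b_j+v)$ with $v\in J$. For entire $H$ and $l\le C$, put $H_l(\theta)=H(\theta)\mathbf 1\{\theta<x_l\}$. For $v\in J$,

$$\sum_{j\le l}\Big(\pi_jH(b_j+v)-\sum_i\beta_{ij}H(b_j+v_i)\Big)=\sum_{j=1}^C\pi_j\,\Lambda_{b_j+v}H_l.\tag{9}$$

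Let $\gamma_l$ be the boundary of a large left half-disc centered at $x_l$. On $\gamma_l$ we have $|\zeta-\theta_a|\ge|x_l-\theta_a|$ for every node, so $|\omega(\zeta)|\ge|\omega(x_l)|$. Cauchy's formula, Lemma 5 and (P) give, for fixed $\theta\ne x_l$,

$$|\Lambda_\theta H_l|\le\max_{\gamma_l}|H|\cdot e^{n(U(\theta)-U(x_l)+o(1))},\tag{10}$$

where the $o(1)$ does not depend on $H$. The next lemma shows that this bound is attained.

**Lemma 6.** *Let $l<C$, and let $H$ be the exponential of a real polynomial of degree at most two. Put $E_n(\theta)=\Lambda_\theta H_l/H(\theta)$. Then:*

*(a) $\frac1n\log|E_n|\to U-U(x_l)$ in measure on bounded intervals.*

*(b) $E_n$ has at most $n+o(n)$ zeros, with multiplicity, in each $[b_j,b_j+w]$.*

*Proof.* Let $s$ be the least-seminorm interpolant of $H_l$, and let $S=s/H$. By (8), $E_n(\theta)=\mathbf 1\{\theta<x_l\}-S(\theta)$. The polynomial

$$p(z)=\frac1{2\pi i}\oint_{\gamma_l}\frac{\omega(\zeta)-\omega(z)}{\omega(\zeta)(\zeta-z)}\,e^{\eta\zeta^2}H(\zeta)\,d\zeta$$

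has degree less than $N$, interpolates $e^{\eta z^2}H_l$, and is at most $K^N$ on the unit disc. By Lemma 3(b), $\|s\|\le K^NN^{N/2}$. Since $s$ vanishes at a node, Lemma 3(a) and Cauchy's estimate give $|S'|\le K^NN^{N/2}$ on $|z|\le\sqrt N$.

The function $S$ equals one at the nodes left of $x_l$ and zero at the others. By Rolle's theorem, $S'$ has a zero between every two consecutive nodes, except possibly the pair enclosing $x_l$. Let $\tilde\omega$ be monic with these $N-2$ zeros. By interlacing, (P) applies to $\tilde\omega$. The entire function $g=S'/\tilde\omega$ is at most $K^N$ on $|z|\le\sqrt N$.

By the mean value theorem, $|S'(y_n)|\ge c$ at some $y_n$ between the two nodes enclosing $x_l$. These nodes converge to the ends of the gap, on which $U\le U(x_l)$. So (P) gives

$$|g(y_n)|\ge e^{-n(U(x_l)+o(1))}.$$

Lemma 4 now applies with $y=y_n$, for any fixed large $r_0$. On $[-r_0,r_0]$ it yields

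$$|g(\theta)|\ge e^{-\epsilon N}|g(y_n)|\,(2r)^{-\mu}\prod_{a\le\mu}|\theta-z_a|.$$

The logarithm of the product has $L^1$ norm $O(\mu)=o(n)$. Using (P) again, for every $\epsilon>0$ we have

$$|S'(\theta)|\ge\lambda_n(\theta):=e^{n(U(\theta)-U(x_l)-\epsilon)}$$

outside a set of measure $o(1)$.

Cut the interval at $x_l$, at the at most $N+\mu$ zeros of $S'$, and at finitely many fixed points so that $U$ varies by at most $\epsilon$ on each piece. On each piece $E_n$ is monotone. Hence the part of it where $|S'|\ge\lambda_n$ and $|E_n|\le e^{-2\epsilon n}\lambda_n$ has measure at most $2e^{-\epsilon n}$. Summing over the pieces proves the lower bound in (a), and (10) is the upper bound.

Finally, $S'=\tilde\omega g$ has at most $n+1+\mu$ zeros in $[b_j,b_j+w]$, so Rolle's theorem gives (b). ∎

**Proof of Theorem 2.** For $|f|\le1$, the functions $H(z)=\int f\,dQ_z$ are uniformly bounded on the contours. By (9) and (10), the total variation error of the sum of the first $l$ classes is at most $e^{n(\rho(v)+o(1))}$ for every $l\le C$. Taking differences proves part 1.

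For $j\ne j'$, we have $U(b_j+v)-U(b_{j'}+v)=\int\log|v-t|\,d\sigma(t)$, where

$$\sigma=\nu*\sum_{i=1}^C\big(\delta_{b_i-b_j}-\delta_{b_i-b_{j'}}\big).$$

This measure is nonzero, since its Fourier transform is a product of nonzero entire functions. The two atoms at zero in the sum cancel, so the support of $\sigma$ avoids the closure of $J$. The derivative of the difference is the Cauchy transform of $\sigma$, which is analytic and not identically zero on the connected complement of the support. Therefore the numbers $U(b_j+v)$ are distinct for all but finitely many $v\in J$.

Take $H=1$, and choose $l<C$ minimizing $U(x_l)$. By (9),

$$e_n^Y(v)\ge\Big|\sum_j\pi_jE_n(b_j+v)\Big|.$$

By Lemma 6(a), the terms have limiting exponents in measure. These are distinct almost everywhere, and the largest is $\rho(v)$. Together with part 1 and $e_n^Y\le e_n$, this proves part 2. ∎

**Proof of Theorem 3.** Let $q_\theta$ be the density of $Q_\theta$. Fix $x$, and take $H(z)=q_z(x)$ in Lemma 6. Let $h_n(x,v)$ be $+1$ if class 1 is predicted and $-1$ otherwise. Up to a finite set, $A$ splits into the sets $A_j$ on which $U(b_j+v)$ is the larger of the two values.

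By (9) and (10) with $l=2$, the sum of the two estimated densities at $x$ stays bounded. By (9) with $l=1$ and Lemma 6(a), the first of them diverges in measure on $A_j$ and is dominated by $-\pi_jH(b_j+v)E_n(b_j+v)$. Thus, outside a subset of $A_j$ of measure $o(1)$,

$$h_n(x,v)=-\operatorname{sign}E_n(b_j+v).$$

We claim that $\int\psi(v)\operatorname{sign}E_n(b_j+v)\,d\nu\to0$ in probability for every $\psi\in L^1(\nu)$. It suffices to treat indicators of intervals.

The sources cut $[0,w]$ into cells whose $\nu$-measures $D_0,\dots,D_n$ are uniform on the simplex. Group consecutive cells into blocks of $2L$, with $L$ fixed. The function $E_n(b_j+\cdot)$ vanishes at all $n$ sources. By Lemma 6(b), its sign therefore alternates from cell to cell in all but $o(n)$ blocks.

The alternating sum of the $D_i$ over a block has second moment $2L/((n+1)(n+2))$. So the absolute values of these sums, added over all full blocks, have expectation at most $(2L)^{-1/2}$. The exceptional blocks, the incomplete block, and those cut by the ends of the interval contain $o(n)$ cells. Their total measure tends to zero in probability, by Cauchy–Schwarz and $\mathbb E\sum_iD_i^2\le2/n$. Letting $L\to\infty$ proves the claim.

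Finally,

$$\int_A\Big(\mathcal R_n-\frac12\Big)d\nu=-\frac12\int\!\!\int_Ah_n(x,v)\big(\pi_1q_{b_1+v}(x)-\pi_2q_{b_2+v}(x)\big)\,d\nu(v)\,dx.$$

For each $x$, the inner integral tends to zero in probability. It is bounded by a fixed integrable function of $x$. By dominated convergence, the left side tends to zero in mean. ∎

### S4 Proofs of Proposition 2 and the corollaries

**Proof of Proposition 2.** The weights define a probability measure on the compact set $\bigcup_j[b_j,b_j+w]$. For $v\in[0,w]$, comparison with the nearest source shows that the minimal MMD tends to zero. Since $W>0$, every weak limit point equals $\sum_j\pi_j\delta_{b_j+v}$. The intervals are disjoint and $\theta\mapsto Q_\theta$ is continuous in total variation, so $e_n(v)\to0$.

Conversely, suppose $e_n(v)\to0$. Any weak limit point of the class-1 weights is supported on $[b_1,b_1+w]$ and equals $\pi_1\delta_{b_1+v}$. Hence $v\in[0,w]$. ∎

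**Proof of Corollary 1.** Rescaling does not change $\rho$, so take $w=1$. By symmetry, $x_1=(1+\delta)/2$ and $U(\delta+v)=U(1-v)$. On $[0,1]$,

$$U(v)=v\log v+(1-v)\log(1-v)-1+\int_0^1\log(\delta+t-v)\,dt.$$

The first two terms together are symmetric about $1/2$ and decrease on $[0,1/2]$. The integral decreases on $[0,1]$. So $\rho$ is symmetric about $1/2$, and on $[0,1/2]$ it equals the strictly decreasing function $U(v)-U(x_1)$. Direct integration gives

$$\rho(0)=\log4+(\delta-1)\log(\delta-1)-\delta\log\delta.$$

This is strictly decreasing in $\delta$ and vanishes at $\delta=2$. As $\delta\downarrow1$, the minimum $\rho(1/2)$ tends to $\frac12\log\frac{27}{16}>0$. ∎

**Proof of Corollary 2.** Take $\Delta=1$, so that $w=1/\delta$, and let $v\in[0,w]$. Class $j$ contributes $\log w+O(1)$ to $U(b_j+v)$. An adjacent class contributes $O(1)$, and a class at distance $i\ge2$ contributes $\log i+O(w/i)$. Therefore

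$$\max_jU(b_j+v)=\log\big(w\,(C-1)!\big)+O(1+w\log C).$$

At the point $l-1+t$ of gap $l$, put $y=t-V_s\in[0,1]$. There,

$$U=\sum_{i=0}^{l-1}\mathbb E\log(i+y)+\sum_{i=0}^{C-l-1}\mathbb E\log(i+1-y).$$

At the midpoint of the gap, $y$ is uniform and symmetric about $1/2$, so each term is $\log(i+\frac12)+O((i+1)^{-2})$. Log-convexity of $\Gamma$ then gives $U(x_l)\ge2\log\Gamma(\frac{C+1}2)-O(1)$ for every $l$. For $l=\lfloor C/2\rfloor$, the inequality $(i+y)(i+1-y)\le(i+\frac12)^2$ gives the matching upper bound. By Stirling's formula,

$$\rho(v)=\log\frac{2^Cw}{\sqrt C}+O(1+w\log C).$$

This settles both claims when $w\log C\le1$, which covers the second claim once $c_2$ is large. If $w\log C>1$, then $\rho(v)\ge C\log2-O(\log C)$. This is positive under the hypothesis of the first claim, because $\delta>1$ and a small $c_1$ force $C$ to be large. ∎
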